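# Linear convergence of a hybrid extragradient method under an error bound, for finite-dimensional or polyhedral solution sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F\ne\emptyset$ be the set of points of a Hilbert space that are fixed by a nonexpansive mapping and solve a variational inequality for a monotone, Lipschitz continuous mapping. We construct a hybrid extragradient method that converges strongly to the point $q\in F$ nearest to the starting point $x_0$. Suppose that a linear error bound with constant $\kappa$ holds within distance $3D$ of $q$, where $D=\|x_0-q\|$, and that $F$ has finite dimension $m$ modulo its lineality space. Then the convergence is R-linear, whatever the dimension of the space. Accuracy $\varepsilon$ costs $O(\kappa^2(m+1)\Lambda\min\{m+1,\Lambda\})$ evaluations of the data, where $\Lambda=\log(3\kappa(m+1)D/\varepsilon)$. The method needs no knowledge of $\kappa$, $m$ or $D$. In infinite-dimensional spaces, and for $\kappa\ge34$, its worst-case number of evaluations is optimal among deterministic methods up to a factor $O(\Lambda^2)$.

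**Keywords** Hybrid extragradient method · Variational inequality · Fixed point · Error bound · Linear convergence · Oracle complexity

**Mathematics Subject Classification** 47J20 · 47H09 · 65K15 · 90C60

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto it. The mapping $A:C\to H$ is monotone and $k$-Lipschitz continuous, and $S:C\to C$ is nonexpansive. That is, for $x,y\in C$,
$$\langle Ax-Ay,x-y\rangle\ge0,\qquad \|Ax-Ay\|\le k\|x-y\|,\qquad \|Sx-Sy\|\le\|x-y\|.$$
We write $F(S)$ for the fixed point set of $S$, and $\Omega_A$ for the set of $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$. The closed convex set $F=F(S)\cap\Omega_A$ is assumed nonempty. Given $x_0$, the problem is to compute $q=P_Fx_0$. We put $D=\|x_0-q\|$.

Nadezhkina and Takahashi [12] solved this problem by combining Korpelevich's extragradient step [10] with the hybrid projection step, which goes back to Haugazeau [9]. Ceng, Hadjisavvas and Wong then obtained the following result.

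**Theorem 1** [5, Theorem 5] *Let $x_0\in C$ and $\lambda_n\in[a,b]\subset(0,\frac1{2k})$. Let $\alpha_n,\beta_n,\gamma_n\in[0,1]$ satisfy $\alpha_n+\beta_n\le1$, $\alpha_n\to0$, $\liminf\beta_n>0$ and $3/4<\gamma_n\to1$. Then the sequences given by*
$$\begin{cases}y_n=(1-\gamma_n)x_n+\gamma_nP_C(x_n-\lambda_nAx_n),\\ z_n=(1-\alpha_n-\beta_n)x_n+\alpha_ny_n+\beta_nSP_C(x_n-\lambda_nAy_n),\\ C_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+(3-3\gamma_n+\alpha_n)b^2\|Ax_n\|^2\},\\ Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0\end{cases}$$
*converge strongly to $q$.*

This theorem gives no rate, and no uniform rate is possible without a regularity assumption (see Theorem 7). The usual assumption is an error bound. Fix $\lambda=1/(2k)$ and let
$$r(u)=\max\{\|u-Su\|,\ \|u-P_C(u-\lambda Au)\|\},\qquad u\in C.$$
We say that (EB) holds with constant $\kappa\ge1$ if
$$\operatorname{dist}(u,F)\le\kappa\,r(u)\quad\text{for all }u\in C\text{ with }\|u-q\|\le3D.\tag{EB}$$

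Under such conditions, projection and extragradient methods converge linearly to *some* solution [2,19]. For convergence to the *nearest* solution, the general estimates are much weaker. Pang [16] proved $\|x_n-q\|=O(n^{-1/2})$ for Haugazeau's method under a linear error bound, and showed that sublinear convergence occurs in simple examples. Barros, Guigues, Behling and Santos [1] recently obtained polynomial rates in norm for Halpern iterations under Hölder error bounds.

Faster rates are known when more structure is available. Dykstra's algorithm converges linearly for an explicit list of half-spaces [6]. The center of gravity method [11,15] converges linearly in $\mathbb R^d$, at a rate that deteriorates with $d$. Usmanova, Kamgarpour, Krause and Levy [20] project onto a set given by a few smooth convex constraints at a cost polylogarithmic in the accuracy. Gladin [7] gives a cutting-plane method whose cost adapts to the dimension spanned by the observed gradients.

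In this paper we show that, under (EB), the cost of finding $q$ is governed by the dimension of the *solution set*. Let $L=\{v\in H:F+\mathbb Rv=F\}$ be the lineality space of $F$, and put
$$m=\dim\operatorname{aff}\big(F\cap(x_0+L^\perp)\big),\qquad \mu=m+1.$$
Then $m\le\dim F$. Also $m\le j$ if $F$ is the intersection of a closed affine subspace with $j$ closed half-spaces.

We keep the step $x_{n+1}=P_{C_n\cap Q_n}x_0$ but change the sets $C_n$. The resulting method converges strongly to $q$ under the assumptions of Theorem 1 on $C$, $A$ and $S$. If (EB) holds and $m<\infty$, it satisfies
$$\|x_n-q\|\le3\kappa\mu D\exp\Big(-\frac{n}{\gamma\kappa^2\mu^2}\Big)$$
with an absolute constant $\gamma$. The affine hull of $F$ is not known to the method, and the values of $A$ and $S$ need not lie near any finite-dimensional subspace. To our knowledge, linear convergence to $q$ has not been obtained before in this generality, even for $A=0$ or $S=I$.

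The hybrid step and the bound $O(n^{-1/2})$ are standard [3,16]. We also use the center of gravity method, and the idea that its cuts certify accuracy [13]. Cutting planes in a growing subspace appear in [7], and an outer cutting-plane loop with a linearly convergent inner loop appears in [20]. What is new here is the way directions are extracted from approximate solutions, together with the resulting upper and lower bounds in terms of $m$.

Our bounds count evaluations of $A$, $S$ and $P_C$. The method also stores polyhedra and computes centroids of polytopes, and we make no claim about the arithmetic cost of this.

Section 2 collects the tools, and Sect. 3 contains the method and the main theorem. Section 4 proves the lower bound, and Sect. 5 gives applications.

## 2 Preliminaries

If $Y$ is nonempty, closed and convex, $x\in H$ and $z\in Y$, then
$$\langle x-P_Yx,z-P_Yx\rangle\le0,\qquad \|P_Yx-z\|^2\le\|x-z\|^2-\|x-P_Yx\|^2.\tag{1}$$
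By Minty's lemma, a point $u\in C$ lies in $\Omega_A$ if and only if $\langle Av,v-u\rangle\ge0$ for all $v\in C$. We also need two classical results.

**Proposition 2** (Browder; see [4]) *If $u_n\in C$, $u_n\rightharpoonup u$ and $u_n-Su_n\to0$, then $u\in F(S)$.*

Let $G$ be a convex body with centroid $c$ in a finite-dimensional affine subspace $V$. To *cut $G$ by* $a\in H$ means to replace it by $\{g\in G:\langle a,g-c\rangle\le0\}$. The cut is *proper* if $a$ is not orthogonal to the direction space of $V$.

**Proposition 3** (Grünbaum [8]) *A proper cut multiplies the volume of $G$ by at most $1-\exp(-1)<2/3$.*

A $j$-dimensional ball of radius $\rho$ contains a cube of side $2\rho/\sqrt j$. Hence, if a $j$-dimensional body of volume at most $(2/3)^t(4R)^j$ contains such a ball, then
$$t\le3j\log(2R\sqrt j/\rho).\tag{2}$$

For $x\in H$ let $u=P_Cx$, $y=P_C(u-\lambda Au)$ and $d=u-y-\lambda(Au-Ay)$. Define
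$$\Gamma(x)=\{z\in H:\ \langle x-u,z-u\rangle\le0,\ \ \|Su-z\|\le\|u-z\|,\ \ \langle d,z-y\rangle\le0\},\qquad Tx=P_{\Gamma(x)}x.$$
The third inequality is the extragradient cut used, for instance, in [18]. We refer to the computation of the polyhedron $\Gamma(x)$ and of $Tx$ as one *call*. A call uses two values of $A$, one value of $S$ and two projections onto $C$, as does one iteration in Theorem 1. Put $K=3\kappa$.

**Lemma 4**

(a) *$F\subset\Gamma(x)$ and $\|x-Tx\|^2\ge\|x-u\|^2+r(u)^2/4$.*

(b) *If $x_n\rightharpoonup\bar x$ and $x_n-Tx_n\to0$, then $\bar x\in F$.*

(c) *If (EB) holds and $\|x-q\|\le3D$, then $\operatorname{dist}(x,F)\le K\|x-Tx\|$.*

*Proof* By (1),
$$\langle d,v-y\rangle\le\lambda\langle Ay,v-y\rangle\qquad\text{for all }v\in C.\tag{3}$$

(a) For $v\in F$ the right side of (3) is nonpositive, by Minty's lemma. The other two inequalities defining $\Gamma(x)$ clearly hold on $F$.

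Let $a=u-y$. From $\|d-a\|\le\|a\|/2$ we get $2\langle d,a\rangle\ge\|d\|^2+\frac34\|a\|^2\ge\|d\|\|a\|$, and $d\neq0$ unless $a=0$. Every $z\in\Gamma(x)$ satisfies $\langle d,u-z\rangle\ge\langle d,a\rangle$, so $\|u-z\|\ge\|a\|/2$. It also satisfies $\|u-Su\|\le2\|u-z\|$ and $\|x-z\|^2\ge\|x-u\|^2+\|u-z\|^2$. Now take $z=Tx$.

(b) Let $u_n,y_n,d_n$ correspond to $x_n$. By (a), $u_n$ and $y_n$ converge weakly to $\bar x$, while $d_n\to0$ and $u_n-Su_n\to0$. Thus $\bar x\in F(S)$. By monotonicity and (3), $\lambda\langle Av,v-y_n\rangle\ge\langle d_n,v-y_n\rangle\to0$ for each $v\in C$. Hence $\bar x\in\Omega_A$.

(c) Since $\|u-q\|\le3D$, part (a) gives $\operatorname{dist}(x,F)\le\|x-u\|+\kappa r(u)\le\sqrt{1+4\kappa^2}\,\|x-Tx\|$. □

For $\delta>0$, let $\Pi_\delta(x)$ be the first of the points $w_i=T^ix$, $i\ge0$, with $\|w_i-Tw_i\|\le\delta$. It exists because $\sum_i\|w_i-w_{i+1}\|^2\le\|x-q\|^2$ by (1).

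**Lemma 5**

(a) *$\|\Pi_\delta(x)-z\|\le\|x-z\|$ for every $z$ lying in all the polyhedra computed on the way, and in particular for $z\in F$.*

(b) *If (EB) holds, $\|x-q\|\le3D$ and $\delta\le3D$, then $\operatorname{dist}(\Pi_\delta(x),F)\le K\delta$, and at most $2+2K^2\log(3D/\delta)$ calls are made.*

*Proof* Part (a) follows from (1). It shows that $\|w_i-q\|\le3D$ in (b), so Lemma 4(c) applies to each $w_i$. This gives the first claim. Together with (1) it also gives $\operatorname{dist}(w_{i+1},F)^2\le(1-K^{-2})\operatorname{dist}(w_i,F)^2$. Therefore $\|w_i-Tw_i\|\le\operatorname{dist}(w_i,F)\le3D\exp(-i/(2K^2))$. □

## 3 The main convergence result

In this section we translate the data so that $x_0=0$. We first describe two procedures, whose purpose is to generate polyhedra with an intersection almost as far from the origin as $F$ is. Both have inputs $R>0$ and $\theta\in(0,\frac12]$. During a run, $E$ denotes the intersection of the polyhedra $\Gamma(w)$ computed so far in that run.

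The first procedure is the center of gravity method in a subspace spanned by approximate solutions.

**Procedure A.** Set $\delta=\theta^7R$ and $V=G=\{0\}$. As long as $G$ contains a ball of $V$ of radius $\theta R/4$, let $c$ be its centroid and apply the first rule that fits. (For $V=\{0\}$, a ball of $V$ is $V$ itself.)

- **(A1)** If $\|c\|>R$, cut $G$ by $c$.
- **(A2)** Compute $p=\Pi_\delta(c)$ and $\bar p=P_Vp$. If $\|p-\bar p\|>\theta^3R$, put $e=(p-\bar p)/\|p-\bar p\|$, and replace $V$ by $V+\mathbb Re$ and $G$ by $G+[-2R,2R]e$.
- **(A3)** If $\|c-\bar p\|>\theta R$, cut $G$ by $c-\bar p$.
- **(A4)** Otherwise, cut $G$ by $c$.

The second procedure uses $\Pi_\delta$ only once for each new dimension.

**Procedure B.** Put $\zeta=\theta^2R/2$. Perform the following trial for $M=1,2,4,\dots$, until the instruction "stop" is reached. Set $\delta=\theta^{7M+8}R$, $p=\Pi_\delta(0)$, $V=\{p\}$ and $\rho=R$, and repeat (B1)–(B3) $M+1$ times.

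- **(B1)** Set $R'=R$, and let $G$ be a cube of $V$ with center $P_V0$ and side $4R$. As long as $G$ contains a ball of $V$ of radius $\zeta$, let $c$ be its centroid and do the following. If $\|c\|\le R$ and $\|c-Tc\|>2\zeta$, put $a=c-Tc$. Otherwise put $a=c$ and replace $R'$ by $\min\{R',\|c\|\}$. Cut $G$ by $a$ if this cut is proper, and leave (B1) if it is not.
- **(B2)** Let $Z=\{z\in E:\|z\|\le R'-\theta R\}$. If $Z=\emptyset$, stop. Otherwise let $v$ be the element of least norm of $\{z-P_Vz:z\in Z\}$, and put $e=v/\|v\|$.
- **(B3)** Compute $p'=\Pi_\delta(p+\theta^3\rho e)$. If $\operatorname{dist}(p',V)<\theta^6\rho$, stop. Otherwise replace $V$ by $\operatorname{aff}(V\cup\{p'\})$, $p$ by $(p+p')/2$ and $\rho$ by $\theta^7\rho$.

The method is
$$\begin{cases}C_n=\Gamma(x_n)\cap E_n,\\ Q_n=\{z\in H:\langle x_n-z,x_0-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}\tag{4}$$
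Here $E_n=H$, unless $n\in\{2,4,8,\dots\}$ and $x_n\ne x_0$. In that case put $R=2\|x_n-x_0\|$. Run Procedure A successively with $\theta=n^{-1},n^{-2},n^{-4},\dots$, and break off when $n$ calls have been made in total. Do the same with Procedure B. Then $E_n$ is the intersection of the polyhedra computed in these $2n$ calls.

Thus $x_n$ is obtained with at most $5n$ calls, and the only constant used is $k$.

**Theorem 6** *Let $C\subset H$ be nonempty, closed and convex. Let $A:C\to H$ be monotone and $k$-Lipschitz continuous, and let $S:C\to C$ be nonexpansive, with $F=F(S)\cap\Omega_A\neq\emptyset$. For every $x_0\in H$ the sequence (4) is well defined and has the following properties.*

(i) *It converges strongly to $q=P_Fx_0$.*

(ii) *If (EB) holds, then $\|x_n-q\|\le6\kappa D/\sqrt n$ for $n\ge1$.*

(iii) *There is an absolute constant $\gamma$ such that, if (EB) holds, $m<\infty$ and $0<\varepsilon\le D$, then $\|x_n-q\|\le\varepsilon$ whenever*
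$$n\ge\gamma\kappa^2\mu\Lambda\min\{\mu,\Lambda\},\qquad\text{where }\Lambda=\log(3\kappa\mu D/\varepsilon).$$
*In particular, under (EB) and $m<\infty$,*
$$\|x_n-q\|\le3\kappa\mu D\exp\big(-n/(\gamma\kappa^2\mu^2)\big)\qquad\text{for all }n.\tag{5}$$

The points $P_Cx_n\in C$ satisfy the same estimates.

*Proof* The argument has six steps.

**Step 1.** *The method is well defined, and $F\subset C_n\cap Q_n$ for all $n$.*

By (2), the loop in (B1) is finite, and (A1) cannot be applied infinitely many times in succession. So only finitely many operations separate two calls. Every run makes at least one call.

We next show that in (B2)
$$\operatorname{dist}(z,V)\ge\zeta\qquad\text{for all }z\in Z.\tag{6}$$
Suppose that $z\in Z$ violates (6), and let $\mathcal B$ be the ball of $V$ with center $P_Vz$ and radius $\zeta$. Since $\|P_Vz-P_V0\|\le R$, this ball lies in the initial cube. Each $g\in\mathcal B$ satisfies $\|g-z\|<2\zeta$. Consider any pass through the loop in (B1).

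- If $a=c-Tc$, then $z\in\Gamma(c)$ and (1) give $\langle a,z-c\rangle\le-\|a\|^2$. Hence $\langle a,g-c\rangle<-\|a\|^2+2\zeta\|a\|<0$.
- If $a=c$, then $\|g\|<R'-\theta R+2\zeta\le\|c\|$, and again $\langle a,g-c\rangle<0$.

So every cut is proper and preserves $\mathcal B$. The loop would then never end, which is a contradiction.

The set $\{z-P_Vz:z\in Z\}$ is convex and weakly compact, so $v$ exists, and $\|v\|\ge\zeta$ by (6). The vector $e$ is orthogonal to $V$, and by (1)
$$\langle e,z-p\rangle=\langle e,z-P_Vz\rangle\ge\zeta\qquad\text{for all }z\in Z.\tag{7}$$

Finally, $F\subset C_n$ by Lemma 4(a), and $Q_0=H$. If $F\subset Q_n$, then $x_{n+1}$ is defined, and $F\subset C_n\cap Q_n\subset Q_{n+1}$ by (1).

**Step 2.** *Assertions (i) and (ii) hold.*

If $D=0$, then $x_n=q$ for all $n$, so assume $D>0$. Each $z\in Q_n$ satisfies $\|z\|^2\ge\|x_n\|^2+\|z-x_n\|^2$. Put $\Delta_n=D^2-\|x_n\|^2$. Taking $z=q$, and then $z=x_{n+1}\in\Gamma(x_n)$, we obtain
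$$\|x_n-q\|^2\le\Delta_n,\qquad \Delta_{n+1}\le\Delta_n-\|x_n-Tx_n\|^2.\tag{8}$$
Hence $x_n-Tx_n\to0$. By Lemma 4(b), the bounded sequence $\{x_n\}$ has a weak cluster point $\bar x\in F$. Then $D\le\|\bar x\|\le\lim\|x_n\|$, so $\Delta_n\to0$. This proves (i).

Under (EB) we have $K\|x_n-Tx_n\|\ge\operatorname{dist}(x_n,F)\ge D-\|x_n\|\ge\Delta_n/(2D)$. By (8), $1/\Delta_{n+1}\ge1/\Delta_n+(2KD)^{-2}$ as long as $\Delta_{n+1}>0$. Therefore
$$\Delta_n\le36\kappa^2D^2/n,\tag{9}$$
which proves (ii).

From now on (EB) holds and $m<\infty$. In Steps 3–5 we consider one uninterrupted run of a procedure, with
$$D\le R\le2D,\qquad\theta\le1/(100\kappa\mu).\tag{10}$$
All constants implied by $O(\cdot)$ are absolute.

**Step 3.** *In both procedures, the sets $V$ and the points at which calls are made lie in $L^\perp$.*

A half-space containing $F=F+L$ has its normal in $L^\perp$. Thus $\Gamma(x)+L=\Gamma(x)$, and $T$ maps $L^\perp$ into itself. The claim follows by induction once we check that $e\in L^\perp$ in (B2).

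The projection $P_{L^\perp}$ maps $Z$ into itself. Since $V\subset L^\perp$, it commutes with $z\mapsto z-P_Vz$. So $P_{L^\perp}v$ belongs to the set in which $v$ is the unique element of least norm, and hence $v\in L^\perp$.

Let $F_0=F\cap L^\perp$. Then $\dim\operatorname{aff}F_0=m$, and $\operatorname{dist}(x,F)=\operatorname{dist}(x,F_0)$ for $x\in L^\perp$.

**Step 4.** *Procedure A ends after $O(\kappa^2\mu\log^2(1/\theta))$ calls, and then $\operatorname{dist}(0,E)\ge D-3\theta R$.*

When $p=\Pi_\delta(c)$ is computed, we have $\|c-q\|\le R+D\le3D$. By Lemma 5, $\operatorname{dist}(p,F_0)\le K\delta$ and $\|p\|\le R+2D\le3R$. In (A4) it follows that
$$\|c\|\ge D-\theta R-\theta^3R-K\delta\ge D-2\theta R>0.\tag{11}$$
Hence all cuts are proper.

Suppose that $V$ is enlarged $2\mu$ times, by the points $p_1,\dots,p_{2\mu}$. Let $s_1\ge\dots\ge s_{2\mu}$ be the singular values of the operator $\mathbb R^{2\mu}\to H$ with these columns. Their product equals the product of the distances from $p_i$ to $\operatorname{span}\{p_1,\dots,p_{i-1}\}$, so it exceeds $(\theta^3R)^{2\mu}$.

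On the other hand, each $p_i$ is within $K\delta$ of $\operatorname{span}F_0$, which has dimension at most $\mu$. By the Eckart–Young theorem, the least squared Hilbert–Schmidt distance to an operator of rank at most $\mu$ is $\sum_{i>\mu}s_i^2$. Thus
$$\sum_{i\le\mu}s_i^2\le18\mu R^2,\qquad\sum_{i>\mu}s_i^2\le2\mu K^2\delta^2.$$
The arithmetic–geometric mean inequality gives $\prod_i s_i\le(6KR\delta)^\mu\le(\theta^6R^2)^\mu$, a contradiction. So $\dim V<2\mu$ throughout the run.

An enlargement multiplies the volume of $G$ by $4R$. After $t$ cuts the volume is therefore at most $(2/3)^t(4R)^{\dim V}$. By (2) and (10) there are $O(\mu\log(1/\theta))$ passes. By Lemma 5, each makes $O(\kappa^2\log(1/\theta))$ calls.

Now suppose that the final set $E$ contains a point $z$ with $\|z\|\le D-3\theta R$. We claim that $G$ always contains the ball of $V$ with center $P_Vz$ and radius $\theta R/4$. This contradicts termination, and so completes the step.

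The claim is true initially. It is preserved in (A2), because $|\langle z,e\rangle|+\theta R/4\le2R$. It is preserved in (A1) and (A4), because by (11) all points of the ball have norm less than $\|c\|$.

In (A3) put $a=c-\bar p\in V$. By Lemma 5(a), $\|\bar p-z\|\le\|c-z\|+\theta^3R$. Since $\|c-z\|\le2R$,
$$\|a\|^2+2\langle a,z-c\rangle=\|\bar p-z\|^2-\|c-z\|^2\le5\theta^3R^2\le\tfrac12\|a\|^2.$$
Thus $\langle a,P_Vz-c\rangle\le-\|a\|^2/4\le-\|a\|\theta R/4$, and the ball survives this cut as well.

**Step 5.** *Procedure B stops after $O(\kappa^2\mu^2\log(1/\theta))$ calls, and then $\operatorname{dist}(0,E)\ge D-3\theta R$.*

Fix a trial, and consider the convex set $F^\delta=\{x:\operatorname{dist}(x,F)\le K\delta\}$. Write $\tau=\theta^3\rho$. At the start of each repetition, $\rho=\theta^{7j}R$ with $j=\dim V\le M$. Hence $4K\delta\le\theta^3\tau$.

Initially $\|p-q\|\le D$, and by Lemma 5(a) each repetition adds at most $\tau$ to this distance. The values of $\tau$ sum to at most $2\theta^3R\le D$. So $p$ and $p+\tau e$ stay within $2D$ of $q$, and all outputs of $\Pi_\delta$ lie in $F^\delta$.

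We prove by induction that
$$\text{the ball of }V\text{ with center }p\text{ and radius }\rho\text{ lies in }F^\delta.\tag{12}$$
This is true for $V=\{p\}$. Assume (12), and put $b=P_Vp'-p$ in (B3). If $b\ne0$, the point $y=p-\rho b/\|b\|$ lies in $F^\delta$. Applying Lemma 5(a) with $z=P_Fy$, we get
$$\rho+\|b\|\le\|p'-y\|\le\|p+\tau e-y\|+2K\delta=\sqrt{\rho^2+\tau^2}+2K\delta\le\rho+\theta^3\tau.$$
In all cases, therefore,
$$\|b\|\le\theta^3\tau=\theta^6\rho.\tag{13}$$

If (B3) does not stop, then $p'=p+b+h\nu$, where $\nu$ is a unit vector orthogonal to $V$ and $h\ge\theta^6\rho$. A point of the new ball has the form $(p+p')/2+w+s\nu$, with $w$ parallel to $V$ and $\|w\|,|s|\le\theta^7\rho$. It equals $tp'+(1-t)y'$, where
$$t=\frac12+\frac sh\in\Big[\frac14,\frac34\Big],\qquad y'=p+\frac{w+(\frac12-t)b}{1-t}.$$
Here $y'\in V$ and $\|y'-p\|\le4\theta^7\rho+\theta^6\rho\le\rho$. By the convexity of $F^\delta$, (12) holds for the new $V$, $p$ and $\rho$.

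Next we examine the two ways of stopping. If a centroid $c$ lowers $R'$, then $\|c\|\le R$ and $\|c-Tc\|\le2\zeta$. By Lemma 4(c), $\|c\|\ge D-2K\zeta\ge D-\theta R$. Hence $R'\ge D-\theta R$, and $Z$ contains every point of $E$ of norm at most $D-2\theta R$. So a stop in (B2) gives the required bound.

For a stop in (B3), it suffices to show that no $z\in Z$ lies in the final set $E$. Suppose that $z$ does. By Lemma 5(a), (7) and $\tau\le\zeta$,
$$\|p'-z\|^2\le\|p+\tau e-z\|^2\le\|p-z\|^2-\tau\zeta.$$
By (13) and the stopping test, $\|p'-p\|\le2\theta^3\tau$. Since $\|p-z\|\le4R$, we also have
$$\|p'-z\|^2\ge\|p-z\|^2-16R\theta^3\tau.$$
Thus $\zeta\le16\theta^3R$, that is, $\theta\ge1/32$. This contradicts (10).

We now show that every trial with $M\ge m$ stops. Otherwise $V$ reaches dimension $m+1$, with $\rho\ge\theta^{7M+7}R>K\delta$. Choose a unit vector $\nu'$ parallel to $V$ and orthogonal to $\operatorname{aff}F_0$. By (12) and Step 3, both points $p\pm\rho\nu'$ are within $K\delta$ of $F_0$. The functional $\langle\nu',\cdot\rangle$ is constant on $F_0$, so $\rho\le K\delta$, a contradiction.

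Hence only trials with $M\le2\mu$ occur. A trial evaluates $\Pi_\delta$ at most $M+2$ times, with $O(\kappa^2M\log(1/\theta))$ calls each. It executes (B1) at most $M+1$ times, with $O(M\log(1/\theta))$ calls each, by (2). Summing over $M=1,2,4,\dots$ gives the stated count.

**Step 6.** *Assertion (iii) holds.*

Let $\gamma_0$ be an absolute constant valid for the counts in Steps 4 and 5. Choose an absolute constant $\gamma_1\ge100$ such that $\gamma_1\ge2\gamma_0\beta^2$, where $\beta=8+\log(2\gamma_1)$. Note that $\Lambda>1$. Put
$$N_0=\gamma_1\kappa^2\mu\Lambda\min\{\mu,\Lambda\},$$
and let $N$ be the power of two in $[N_0,2N_0)$. By (9), $\Delta_N\le D^2/2$, so $R=2\|x_N\|\in[D,2D]$. All values of $\theta$ used at step $N$ are at most $1/N$. Thus (10) holds for every run at this step.

Let $\theta_*$ be the first of $N^{-1},N^{-2},N^{-4},\dots$ that does not exceed $\varepsilon^2/(12D^2)$. Then
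$$\log(1/\theta_*)\le\log N+2\log(12D^2/\varepsilon^2)\le\big(\log(2\gamma_1)+3\Lambda\big)+5\Lambda\le\beta\Lambda.$$
The quantity $\log(1/\theta)$ doubles from one run to the next. So the runs up to and including $\theta_*$ need at most $2\gamma_0\beta^2\kappa^2\mu\Lambda^2$ calls for Procedure A, and at most $2\gamma_0\beta\kappa^2\mu^2\Lambda$ calls for Procedure B. One of these two numbers is at most $N$.

The corresponding run with $\theta_*$ is therefore completed, and
$$\|x_{N+1}\|\ge\operatorname{dist}(0,E_N)\ge D-6\theta_*D.$$
Hence $\Delta_{N+1}\le12\theta_*D^2\le\varepsilon^2$. By (8), $\|x_n-q\|\le\varepsilon$ for all $n\ge3N_0$. So we may take $\gamma=3\gamma_1$.

To obtain (5), let $\varepsilon$ be its right side. If $\varepsilon>D$, use $\|x_n-q\|\le D$. Otherwise $n=\gamma\kappa^2\mu^2\Lambda$, and the first part of (iii) applies. □

## 4 A lower bound for deterministic methods

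Consider any deterministic method that evaluates $A$ at $n$ adaptively chosen points and then returns a point $\hat x$. It may know $C$, $S$, $x_0$ and all the constants below, and its other computations are unrestricted.

**Theorem 7** *Let $H$ be infinite-dimensional, $k>0$, $\kappa\ge34$ and $0<\varepsilon\le D_0/10$, and let $m_0\ge0$ be an integer. Suppose that the method achieves $\|\hat x-q\|\le\varepsilon$ for all data as in Theorem 6 that satisfy (EB) with constant $\kappa$, $m\le m_0$ and $D\le D_0$. Then, for an absolute constant $\gamma'>0$,*
$$n\ge\gamma'\kappa^2\Big(\min\Big\{m_0,\frac{D_0^2}{\varepsilon^2}\Big\}+\log\frac{D_0}\varepsilon\Big).$$

*Proof* Put $\ell=\lfloor(\kappa/34)^2\rfloor\ge1$. We use the resisting oracle technique of Nemirovsky and Yudin [14].

**Step 1.** *A reduction.*

Let $X=\mathbb R^{J+1}$, with coordinates indexed by $0,\dots,J$. Suppose that a 4-Lipschitz mapping $B:X\to X$, a function $\psi:X\to[0,\infty)$ and a nonempty closed convex set $Y\subset X$ have the following properties.

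- (P1) $\langle B\xi-B\eta,\xi-\eta\rangle\ge\frac12|\psi(\xi)-\psi(\eta)|^2$ for all $\xi,\eta$.
- (P2) $B$ and $\psi$ vanish on $Y$, and $\operatorname{dist}(\xi,Y)\le\sqrt\ell\,\psi(\xi)$ for all $\xi$.
- (P3) If $t\ge0$ and $\xi_i=0$ for all $i>t$, then $(B\xi)_i=0$ for all $i>t+1$.

Let $\xi^0$ vanish outside coordinate $0$, let $\xi^*=P_Y\xi^0$, and let $n<J$. We construct a problem that satisfies (EB), has $F$ isometric to $Y$ and $D=\|\xi^0-\xi^*\|$, and for which
$$\|\hat x-q\|^2\ge\sum_{i>n}(\xi^*_i)^2.\tag{14}$$

Given orthonormal vectors $f,e_0,\dots,e_J$, write $x=\sum_i\xi_ie_i+yf+w$ as $(\xi,y,w)$, where $w$ is orthogonal to all of them. Put
$$C=H,\qquad x_0=(\xi^0,0,0),\qquad Sx=(\xi,0,w),\qquad Ax=\tfrac k8\,(B\xi,\ y-\psi(\xi),\ w).$$
By (P1), $\psi$ is $\sqrt8$-Lipschitz, so $A$ is $k$-Lipschitz. It is monotone by (P1) and the inequality $\frac12a^2-ab+b^2\ge0$. By (P2), $F=Y\times\{0\}\times\{0\}$.

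Moreover, $|y|\le r(x)$, while $|y-\psi(\xi)|$ and $\|w\|$ are at most $16r(x)$. Therefore
$$\operatorname{dist}(x,F)\le\sqrt\ell\,\psi(\xi)+|y|+\|w\|\le17(\sqrt\ell+1)\,r(x)\le\kappa\,r(x).$$

Fix $f$ and $e_0$ in advance; this determines $S$ and $x_0$. When the method makes its $t$-th query, choose $e_t$ orthogonal to $f,e_0,\dots,e_{t-1}$ and to the first $t$ query points. That query has $\xi_i=0$ for $i\ge t$. By (P3), its answer depends only on vectors already chosen. At the end, choose $e_{n+1},\dots,e_J$ orthogonal also to all query points and to $\hat x$. The answers are consistent with the resulting $A$, and (14) follows.

**Step 2.** *We have $n\ge\frac\ell3\log(D_0/\varepsilon)$.*

Take $J=2n+1$ and $\sigma=1-1/(2\ell)$. Let $U(\xi_0,\dots,\xi_J)=(0,\xi_0,\dots,\xi_{J-1})$. Let $\xi^*_i=a\sigma^i$, with $a$ chosen so that $\|\xi^*\|=D_0$. Define
$$B\xi=(I-\sigma U)(\xi-\xi^*),\qquad\psi(\xi)=\|\xi-\xi^*\|/\sqrt\ell,\qquad Y=\{\xi^*\},\qquad\xi^0=0.$$
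The mapping $B$ is 2-Lipschitz and strongly monotone with modulus $1/(2\ell)$. Also, $(I-\sigma U)\xi^*$ vanishes outside coordinate $0$. So (P1)–(P3) hold, and $m=0$.

By (14) and $\sigma\ge\exp(-1/\ell)$,
$$\varepsilon^2\ge\tfrac12\sigma^{2n+2}D_0^2\ge\tfrac12\exp\big(-2(n+1)/\ell\big)D_0^2.$$
Hence $n\ge\ell(\log(D_0/\varepsilon)-1.35)$. The claim follows because $D_0/\varepsilon\ge10$.

**Step 3.** *If $m_0\ge1$, then $n>j\ell/2$, where $j=\min\{m_0,\lfloor D_0^2/(9\varepsilon^2)\rfloor\}$.*

Take $J=j\ell$, and write $\xi=(s,v^1,\dots,v^j)$ with $s\in\mathbb R$ and $v^i\in\mathbb R^\ell$. Define $\Phi(s,v^1,\dots,v^j)=(c_j,\bar v^1,\dots,\bar v^j)$ by
$$c_0=s,\qquad c_i=\min\{c_{i-1},v^i_\ell\},\qquad\bar v^i=\big(\max\{c_{i-1},v^i_\ell\},\,v^i_1,\dots,v^i_{\ell-1}\big).$$
This mapping is a composition of coordinate permutations and of the nonexpansive maps $(a,b)\mapsto(\min\{a,b\},\max\{a,b\})$. So $\Phi$ is nonexpansive.

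Let $W$ be the diagonal operator that divides $s$ by $\sqrt\ell$ and leaves the other coordinates unchanged. Put $B_1=W(I-\Phi)W$. Coordinate $0$ of $(I-\Phi)W\xi$ is
$$\omega(\xi)=s/\sqrt\ell-\min\{s/\sqrt\ell,\,v^1_\ell,\dots,v^j_\ell\}.$$
Since $I-\Phi$ is $\frac12$-inverse-strongly monotone,
$$\langle B_1\xi-B_1\eta,\xi-\eta\rangle\ge\tfrac12|\omega(\xi)-\omega(\eta)|^2.\tag{15}$$

For $1\le h\le\ell$ and $v\in\mathbb R^\ell$, consider the permutation $U_hv=(v_1,\dots,v_{h-1},v_\ell,v_h,\dots,v_{\ell-1})$. It satisfies
$$\langle v-U_hv,v\rangle=\tfrac12\|v-U_hv\|^2\ge\tfrac12(v_h-v_\ell)^2.\tag{16}$$
Let $B_2$ act as zero on $s$ and as $\frac1\ell\sum_h(I-U_h)$ on each block $v^i$. Define
$$B=B_1+B_2,\qquad\psi(\xi)^2=\omega(\xi)^2+\frac1\ell\sum_{i,h}(v^i_h-v^i_\ell)^2,\qquad Y=\{\psi=0\}.$$
Then $B$ is 4-Lipschitz. Property (P1) follows from (15), (16) and the triangle inequality.

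The set $Y$ consists of the points whose blocks are constant, with values at least $s/\sqrt\ell$. Both $B_1$ and $B_2$ vanish there. Given $\xi$, replace each block by the constant $v^i_\ell$, and $s$ by $s-\sqrt\ell\,\omega(\xi)$. The result is a point of $Y$ at distance $\sqrt\ell\,\psi(\xi)$ from $\xi$. This proves (P2).

For (P3), let $\xi$ vanish beyond index $t$, and let $v^i_h$ be a coordinate of index greater than $t+1$. Then $v^i_h$, $v^i_\ell$ and the coordinate preceding $v^i_h$ are zero. So the corresponding coordinate of $B_2\xi$ is zero, and so is that of $B_1\xi$ if $h\ge2$. If $h=1$, then $i\ge2$ and $v^{i-1}_\ell=0$. Hence $c_{i-1}\le0$ and $\bar v^i_1=0$, which gives the same conclusion.

The set $Y$ is isometric to the cone $\{(s,b_1,\dots,b_j):b_i\ge s\text{ for all }i\}$, where $b_i$ is $\sqrt\ell$ times the value of the $i$-th block. Its lineality space is a line, so $m=j$. Take $\xi^0=(D_0,0,\dots,0)$; then $D\le D_0$ because $0\in Y$. The projection of $\xi^0$ has $s=b_1=\dots=b_j=D_0/(j+1)$. Thus $\xi^*_i=D_0/((j+1)\sqrt\ell)$ for $1\le i\le J$. If $n\le j\ell/2$, then (14) gives
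$$\|\hat x-q\|^2\ge\frac{jD_0^2}{2(j+1)^2}\ge\frac{D_0^2}{8j}>\varepsilon^2,$$
a contradiction.

Since $\ell\ge\frac12(\kappa/34)^2$, Steps 2 and 3 prove the theorem. □

Under the assumptions of Theorem 7, we can compare the two bounds, with $\Lambda$ evaluated at $m_0$ and $D_0$. The worst-case number of evaluations of method (4) is optimal

- up to a factor $O(\Lambda^2)$, in all cases;
- up to a factor depending only on $m_0$, when $\varepsilon\le D_0/\kappa$;
- up to an absolute constant, when $m_0\ge D_0^2/\varepsilon^2$.

In particular, (EB) alone does not allow a uniform linear rate. We do not determine the exact power of $\Lambda$ in the intermediate range of $m_0$.

## 5 Applications

With $S=I$, Theorem 6 gives a method for the nearest solution of a variational inequality. With $A=0$, it gives a method for the nearest fixed point of a nonexpansive mapping. As in [5], one may also take for $S$ the resolvent of a maximal monotone mapping, or for $I-A$ a Lipschitz pseudocontraction. In each case the convergence is linear if (EB) holds and $m<\infty$. The next results give conditions under which these hypotheses are met.

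**Corollary 8** *Suppose that (EB) holds, and that for some $\alpha>0$ and some compact linear operator $\mathcal K$ on $H$,*
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|x-y\|^2-\|\mathcal K(x-y)\|^2\qquad\text{for all }x,y\in C.$$
*Then the sequence (4) converges R-linearly to $q$.*

*Proof* For $x,y\in\Omega_A$ the left side is nonpositive. Hence $\|\mathcal Kv\|^2\ge\alpha\|v\|^2$ on $F-F$. Since $F$ is convex, the nonnegative multiples of these vectors form the direction space of $\operatorname{aff}F$. A compact operator can be bounded below only on a finite-dimensional subspace, so $m<\infty$. □

In the next corollary both hypotheses hold automatically, although $H$ may be infinite-dimensional and $F$ need be neither polyhedral nor smooth.

**Corollary 9** *Let $C=H$ and $Ax=A_0x-b$, where $A_0$ is a bounded monotone linear operator with closed range and finite-dimensional kernel. Let $S=P_Y$, where $Y$ is a closed convex set whose interior meets $A^{-1}(0)$. Then (5) holds for some $\kappa$, with $m\le\dim\ker A_0$.*

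*Proof* Here $F=Y\cap A^{-1}(0)$, so only (EB) needs proof. The argument is standard [2]. Since the range of $A_0$ is closed, the projection $x'$ of $x$ onto $A^{-1}(0)$ satisfies $\|x-x'\|\le\alpha r(x)$ for some constant $\alpha$. Hence $\eta=\operatorname{dist}(x',Y)\le(\alpha+1)r(x)$.

Choose $z\in A^{-1}(0)$ and $\rho>0$ such that $Y$ contains the closed ball with center $z$ and radius $\rho$. The point $(\rho x'+\eta z)/(\rho+\eta)$ lies in $F$. Its distance from $x'$ is at most $\eta\|x-z\|/\rho$. This gives (EB) on every bounded set. □

**Corollary 10** *Let $H=\mathbb R^d$, let $C$ be a polyhedron, and let $A$ and $S$ be piecewise affine. Then (5) holds for some $\kappa$.*

*Proof* The mapping $u\mapsto(u-Su,\ u-P_C(u-\lambda Au))$ is piecewise affine on $C$, and its zero set is $F$. Robinson [17] proved that a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz continuous. Applying this to the inverse mapping, we find $\kappa_0,\eta>0$ such that $\operatorname{dist}(u,F)\le\kappa_0r(u)$ whenever $r(u)\le\eta$. So (EB) holds with $\kappa=\max\{1,\kappa_0,3D/\eta\}$. □
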